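# Optimal Coverage Bounds for Split Conformal Prediction at All Calibration and Test Attack Strengths

Claude

*Autonomous unpublished manuscript*

## Abstract

Split conformal prediction (CP) loses its coverage guarantee when test inputs are attacked, and a natural remedy is to attack the calibration set as well. Qian and Xing (2025) analyze the remaining coverage gap for a smooth model and one fixed pair of small attack strengths. We give a bound for every model and attack that holds simultaneously for all calibration strengths, test strengths and target levels, with no held-out data. It depends on one observable number, $\hat\kappa$, which counts how often two calibration scores change order on average as the attack grows. We prove three results: (i) with $n$ calibration points, coverage near the target is determined up to an error with leading term $\sqrt{2\alpha(1-\alpha)\log(1+\hat\kappa)/n}$; (ii) no estimator improves this term in the worst case, even in its constant; and (iii) for binary ReLU classifiers of depth $L$, width $W$ and input dimension $d$, the minimax error has order $\sqrt{L\log W/n}$ under the fast gradient sign method and $\sqrt{dL\log(W/d)/n}$ under the worst-case attack.

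## 1 Introduction

Classifiers used in safety-critical settings need to report their uncertainty reliably. Conformal prediction (Vovk et al., 2005) does this with a set of labels that contains the truth with probability at least $1-\alpha$. The guarantee requires exchangeable calibration and test data, and an adversary who perturbs the test inputs breaks it (Gendler et al., 2022).

Qian and Xing (2025) study a simple defense. The calibration set is attacked at strength $\epsilon_{cal}$, while the test data are attacked at an unknown strength $\epsilon_{test}$. Their main theorem is a first-order bound on the marginal coverage gap, which they use to guide the choice of $\epsilon_{cal}$. It assumes a smooth model, a smooth score density and two fixed strengths that tend to zero. It also involves unknown population quantities.

In practice, one would try many pairs of strengths on the calibration set and keep a value of $\epsilon_{cal}$ that performs well. This calls for a guarantee that is simultaneous in both strengths. The strongest certificates we know of (Massena et al., 2025; Xu et al., 2026) are simultaneous in the test strength for one predictor. They concern worst-case coverage, which is monotone in that strength. Coverage under a concrete attack, such as the fast gradient sign method (FGSM), need not be monotone.

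In this paper, we remove these restrictions and determine the statistical cost of doing so. We make the following contributions.

- We bound the coverage of Split CP from both sides, simultaneously in $(\alpha,\epsilon_{cal},\epsilon_{test})$, with no smoothness, monotonicity or small-strength assumption (Theorem 1). We also give a version with explicit constants (Proposition 1). For smooth models, an exact formula replaces the first-order bound of Qian and Xing (Corollary 1).
- We show that the leading term is minimax optimal, including its constant, even for smooth models and monotone attacks (Theorem 2).
- We find the minimax rate for ReLU networks. It is independent of the input dimension for FGSM, and grows with the dimension for the worst-case attack (Theorem 3).

## 2 Related Work

### 2.1 Adversarially robust conformal prediction

One line of work enlarges prediction sets so that they remain valid for a prescribed perturbation budget (Gendler et al., 2022; Jeary et al., 2024; Aolaritei et al., 2025). A second line audits a given predictor. Massena et al. (2025) bound its best- and worst-case coverage at all radii using a held-out sample. Campi et al. (2025) certify the adversarial risk of convex programs from the training sample.

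Closest to our work, Xu et al. (2026) use sample compression to certify the worst-case coverage of Split CP at all radii without held-out data. Their score is chosen independently of the calibration set, which in our setting fixes $\epsilon_{cal}$. For that problem their bounds involve no swap count, and we do not claim to improve them. Our lower bounds show that a complexity term becomes necessary as soon as $\epsilon_{cal}$ varies or the attack is not monotone.

### 2.2 Tuning and uniform convergence

Zeng et al. (2025) reduce the effect of tuning a conformal score to the supremum of an empirical process. On a finite grid $E$, their bound has leading term $\sqrt{\log(2|E|)/(2n)}$. Kuelbs et al. (2013) give sufficient conditions for a central limit theorem for the same type of process. Our bound is finite-sample, has an observable complexity term and does not depend on the grid size.

Several ideas in our proofs come from earlier work. Bounding covering numbers through crossings goes back to Chazelle and Welzl (1989). Balcan et al. (2021) obtain bounds that are logarithmic in the number of oscillations of a single path. Crossings between two paths are needed here, because Theorem 2 uses monotone paths. Proposition 1 is a compression argument in the style of Littlestone and Warmuth (1986). Our networks use the sawtooth functions of Telgarsky (2016) and bit extraction as in Bartlett et al. (2019). Montasser et al. (2019) showed, in a different setting, that maximizing over perturbations can greatly increase the complexity of a loss class.

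## 3 Preliminaries

This section defines the procedure and the coverage that we analyze.

### 3.1 Split Conformal Prediction

Let $f_y(x)$ be the probability that a trained model assigns to label $y\in\{1,\dots,K\}$ at $x\in\mathbb R^d$. Our default score is $S(x,y)=1-f_y(x)$, although Theorem 1 and Proposition 1 allow any real-valued score. Given $n$ calibration scores and $\alpha\in[1/(n+1),1)$, put $k=\lceil(n+1)(1-\alpha)\rceil$. Split CP takes the $k$-th smallest score $Q$ and returns $\{y:S(x,y)\le Q\}$.

### 3.2 Adversarial attacks

An attack maps $z=(x,y)$ and a strength $t\in E\subset[0,\infty)$ to an input $x^{(t)}$. Any random seed of the attack is included in $z$. We call $t\mapsto S_t(z)=S(x^{(t)},y)$ the *score path* of $z$. Two examples recur.

- **FGSM** (Goodfellow et al., 2015) uses $x^{(t)}=x+t\,\mathrm{sign}(-\nabla_x\log f_y(x))$, with $\mathrm{sign}(0)=0$.
- The **worst-case attack** maximizes the score subject to $\|x^{(t)}-x\|_\infty\le t$.

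### 3.3 The Whole Pipeline

We write $a=\epsilon_{cal}$ and $b=\epsilon_{test}$.

- **Training.** The model is fitted on separate data, with or without adversarial training. We condition on it throughout.
- **Calibration.** The points $Z_1,\dots,Z_n$ are attacked at strength $a$. The threshold $Q_\alpha(a)$ is the $k$-th smallest of the scores $S_a(Z_i)$.
- **Testing.** A new point $Z$ is attacked at strength $b$. It is covered if $S_b(Z)\le Q_\alpha(a)$.

Let $F_t(q)=\mathbb P(S_t(Z)\le q)$ and $\hat F_t(q)=n^{-1}\sum_i\mathbf 1\{S_t(Z_i)\le q\}$. The coverage given the calibration set, and its empirical counterpart, are
$$
\Gamma_\alpha(a,b)=F_b(Q_\alpha(a)),\qquad \hat\Gamma_\alpha(a,b)=\hat F_b(Q_\alpha(a)).
$$
The marginal coverage is $\mathbb E\,\Gamma_\alpha(a,b)$.

## 4 Main Results

We first bound $\Gamma_\alpha(a,b)$ at all strengths and show that the bound is optimal. We then study how the architecture and the attack affect it.

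### 4.1 Validity of Split CP at all attack strengths

We begin by recalling the earlier result, which our proofs do not use. For a smooth model, a normalized gradient attack and $a,b=o(1)$, Theorem 1 of Qian and Xing (2025) states that
$$
|\mathbb E\,\Gamma_\alpha(a,b)-(1-\alpha)|\le e_{train}+d_{cal}+e_{cal}+\big((2b-a)\|\nabla f\|-ac\big)g+o(a^2+b^2).\tag{1}
$$
The first three terms are assumed bounds on sampling errors. The number $g$ is the score density at the threshold, and $c$ is the conditional mean of $\|\nabla f\|$ there.

We work under the following assumption.

**Assumption 1.** The points $Z_1,\dots,Z_n,Z$ are i.i.d., $n\ge3$, each $S_t$ is measurable, and $E$ is countable.

Countability only serves to avoid measurability questions. For continuous paths, Theorem 1 extends from rational to real strengths.

Let $N(z,z')$ be the number of times that $\mathbf 1\{S_t(z)\le S_t(z')\}$ changes value as $t$ increases through $E$. For infinite $E$, take the supremum over finite subsets. We call each change a *swap*, and define
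$$
\hat\kappa=\binom n2^{-1}\sum_{i<j}N(Z_i,Z_j),\qquad \Lambda=\log(1+\hat\kappa).
$$
On a finite grid, $\hat\kappa$ is the sum of the normalized Kendall distances between the rankings at consecutive strengths.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Under Assumption 1, for every $\delta\in(0,1)$, with probability at least $1-\delta$, simultaneously for all $\alpha$ and all $a,b\in E$,*
$$
|\Gamma_\alpha(a,b)-\hat\Gamma_\alpha(a,b)|\le\sqrt{\frac{2\,\hat\Gamma_\alpha(a,b)\big(1-\hat\Gamma_\alpha(a,b)\big)\,\Lambda}{n}}+C\left(\sqrt{\frac{\log(2/\delta)}{n}}+\frac{\Lambda}{n}\right).\tag{2}
$$

The proof is in Appendix A.2, and the idea is as follows. For $u$ points to leave a prefix of the ranking while $u$ others enter it, at least $u^2$ swaps must occur. Hence a range of strengths with one expected swap per pair is, up to a constant, as easy to control as a single strength. About $1+\hat\kappa$ such ranges suffice. A truncation argument lets us use the observed swap count even when its expectation is infinite.

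If the attack preserves the ranking, the error in (2) is $O(n^{-1/2})$, however strong the attack is. On a finite grid we have $1+\hat\kappa\le|E|$, so the leading term never exceeds that of a union bound. For any fixed $p\in(0,1)$, the leading term at coverage $p$ dominates when $1\ll\Lambda\ll n$ and $\delta$ is fixed.

Theorem 1 also gives a rule for meeting a tolerance band $[1-\alpha-\beta,\,1-\alpha+\beta]$. Let $r_n$ be the right side of (2) with $\hat\Gamma=1/2$. Accept a calibration strength and a set of test strengths if $|\hat\Gamma_\alpha(a,b)-(1-\alpha)|\le\beta-r_n$ on that set. With probability at least $1-\delta$, every accepted choice lies in the band, and every choice that truly meets tolerance $\beta-2r_n$ is accepted.

We have not optimized $C$. The next result has explicit constants, at the price of a $\log n$ term. We write $\mathrm{kl}(p\|q)$ for the relative entropy between Bernoulli distributions.

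**Proposition 1.** *Let $N^*=\max_{i<j}N(Z_i,Z_j)$. Under Assumption 1, with probability at least $1-\delta$, simultaneously for all $\alpha,a,b$,*
$$
\min_{p\in[0,1]:\ |p-\hat\Gamma_\alpha(a,b)|\le2/n}\ \mathrm{kl}\big(p\,\|\,\Gamma_\alpha(a,b)\big)\le\frac1{n-2}\log\frac{2n^3(1+N^*)}{\delta}.
$$

The proof is in Appendix A.3. To compare with (1), we now add smoothness.

**Corollary 1.** *Suppose also that the paths are defined and $C^1$ on an interval $[0,\bar\epsilon]\supset E$, take values in $(0,1)$, and satisfy $\mathbb E\sup_t|\partial_tS_t(Z)|<\infty$. Suppose that $S_t(Z)$ has a density $g_t$ and that*
$$
J(t,q)=g_t(q)\,\mathbb E[\partial_tS_t(Z)\mid S_t(Z)=q]
$$
*has a version that is continuous on $[0,\bar\epsilon]\times(0,1)$. Then*
$$
\mathbb E\,\Gamma_\alpha(a,b)=\frac{k}{n+1}-\mathbb E\int_a^bJ(t,Q_\alpha(a))\,dt.\tag{3}
$$
*Moreover, for an absolute constant $C$, with probability at least $1-\delta$, for all $\alpha$ and all $a,b\in E$,*
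$$
\left|\Gamma_\alpha(a,b)-(1-\alpha)+\int_a^bJ(t,Q_\alpha(a))\,dt\right|\le\sqrt{\frac{2\alpha(1-\alpha)\Lambda}{n}}+C\left(\sqrt{\frac{\log(2/\delta)}n}+\frac\Lambda n\right).\tag{4}
$$

The proof is in Appendix A.4. Neither formula has a Taylor remainder.

**Remark 1.** For the normalized gradient attack, $\partial_tS_t=\|\nabla f_y(x)\|$ at $t=0$. When the threshold converges to the clean quantile and $a,b\to0$, the integral is therefore $(b-a)(cg+o(1))$. This corrects the first-order term in (1). For instance, if the gradient norm is constant at the threshold, that term equals $2(b-a)cg$. It is twice as large as needed when $b>a$, and it needs an absolute value when $b<a$.

### 4.2 Optimality of the coverage bound

In the lower bounds, an estimator is any function of the calibration data. It may use full knowledge of the model and the attack.

**Theorem 2.** *Fix $\alpha,\eta\in(0,1)$, let $E=[0,1]\cap\mathbb Q$, and use either FGSM or the worst-case attack. Let $M=M_n\to\infty$ be integers with $\log M=o(n)$. For all large $n$, there are a $C^\infty$ binary classifier and a finite family $\mathcal P_n$ of distributions with the following properties. Under each distribution, the score paths are increasing, the scores have $C^\infty$ densities, and $1+\hat\kappa\le M$ almost surely. Moreover,*
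$$
\inf_{\tilde\Gamma}\max_{P\in\mathcal P_n}\mathbb P\left(\sup_{a\in E}|\tilde\Gamma(a)-\Gamma_\alpha(a,a)|\ge(1-\eta)\sqrt{\frac{2\alpha(1-\alpha)\log M}{n}}\right)\longrightarrow1 .
$$

The proof is in Appendix A.5. On this family, Theorem 1 with fixed $\delta$ and $a=b$ gives the upper bound $(1+o(1))\sqrt{2\alpha(1-\alpha)\log M/n}$. The constant is therefore sharp. Taking $\tilde\Gamma\equiv1-\alpha$ shows that it is also sharp in (4).

**Remark 2.** For fixed $n$ and large $M$, the same construction gives a data-dependent strength $\hat a$ for which $\mathbb E\,\Gamma_\alpha(\hat a,\hat a)$ is arbitrarily close to zero. Smoothness and monotonicity alone thus do not justify arbitrary tuning of $\epsilon_{cal}$, even when the test attack has exactly the selected strength.

### 4.3 Impact of the network and the attack

Consider fully connected ReLU networks on $\mathbb R^d$ with $L$ hidden layers of width at most $W$ and a softmax output over $K$ classes. Let $E=[0,4]\cap\mathbb Q$. Rescaling the inputs gives any other maximal strength. For fixed $\alpha\in[1/(n+1),1)$ and a given attack, define
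$$
\mathcal R=\sup_f\ \inf_{\tilde\Gamma}\ \sup_P\ \mathbb E\sup_{a,b\in E}|\tilde\Gamma(a,b)-\Gamma_\alpha(a,b)| .
$$

**Theorem 3.** *Let $K=2$ and $L\ge7$. Up to absolute constant factors,*
$$
\mathcal R_{\mathrm{FGSM}}\asymp\min\left\{1,\sqrt{\frac{L\log W}{n}}\right\}\qquad(W\ge8),
$$
$$
\mathcal R_{\mathrm{worst}}\asymp\min\left\{1,\sqrt{\frac{dL\log(W/d)}{n}}\right\}\qquad(W\ge8d).
$$
*The estimator $\hat\Gamma_\alpha$ attains both rates. For general $K$, the upper bounds hold with $\log K$ added to the numerators. The lower bound for FGSM holds even if $a=0$ is fixed.*

The proof is in Appendix A.6. FGSM explores the network along one line, so the input dimension plays no role. The worst-case attack can use its $d$ coordinates to supply the intermediate values of a long computation, which the network then checks in parallel. The attacked network thus behaves like one of depth about $dL$ and width about $W/d$.

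For one fixed predictor, worst-case coverage can be certified at a rate independent of the architecture (Massena et al., 2025; Xu et al., 2026), while FGSM coverage cannot. When $\epsilon_{cal}$ is free, the order reverses. The worst-case attack then needs about $d$ times as many samples as FGSM once $W\ge 8d^2$.

**Remark 3.** The strength used in adversarial training can be selected from the same calibration set. Concatenate the score paths of finitely many trained models, with swap counts $\hat\kappa_1,\hat\kappa_2,\dots$. Each junction adds at most one swap per pair. Hence (2) holds for all the models at once with $\Lambda=\log\sum_r(1+\hat\kappa_r)$.

## 5 Numerical Illustration

We report no experiments, but Proposition 1 can be evaluated directly. Take $n=12{,}000$, which is 20% of CIFAR-10, and $\delta=0.05$. Suppose that no two calibration paths swap more than ten times. The right side of Proposition 1 is then below $0.00286$. With 95% confidence, every pair of strengths with empirical coverage 90% has true coverage between 87.5% and 92.2%, however many pairs were examined. This lies within the 87%–93% band considered by Qian and Xing.

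## 6 Conclusion

The calibration set alone certifies the coverage of Split CP at all pairs of attack strengths, at a cost governed by the logarithm of the observed number of rank swaps. The leading constant is minimax optimal, as are the resulting rates for ReLU networks. The results assume i.i.d. data and an attack family that can be simulated at calibration time. The lower bounds use specially constructed models, and trained models may have far fewer swaps, in which case Theorem 1 tightens automatically. The minimax rate for multi-step gradient attacks remains open.

## Appendix A: Proofs

Throughout, $C$ is an absolute constant that may change from line to line, and $Z'$ is an independent copy of $Z$. At each strength we rank the calibration indices by score and break ties by index. Two indices $i<j$ then change order exactly $N(Z_i,Z_j)$ times.

### A.1 Lemma 1

**Lemma 1.** *Let $I$ be a finite set of strengths, and let $N_I$ count swaps within $I$. Suppose that a measurable set $\mathcal B$ of pairs satisfies*
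$$
\mathbb P\big((Z,Z')\in\mathcal B\big)\le\rho,\qquad \mathbb E\big[N_I(Z,Z')\mathbf 1\{(Z,Z')\notin\mathcal B\}\big]\le1 .
$$
*Then $\mathbb E\sup_{t\in I,\,q\in\mathbb R}|\hat F_t(q)-F_t(q)|\le C(n^{-1/2}+\sqrt\rho)$.*

*Proof.* Let $A(t,s)$ be the set of the first $s$ indices at strength $t$. Every set $\{i:S_t(Z_i)\le q\}$ has this form. For independent uniform signs $\xi_i$, write $\xi(A)=\sum_{i\in A}\xi_i$. By symmetrization, the expectation in the lemma is at most
$$
\frac2n\,\mathbb E\max_{t\in I,\ 0\le s\le n}|\xi(A(t,s))|.
$$

Condition on the sample. Call a pair $i<j$ bad if $(Z_i,Z_j)\in\mathcal B$, and good otherwise. Let $B$ be the number of bad pairs. Let $G(t,t')$ count the swaps of good pairs between $t$ and $t'$, and let $G$ count them over all of $I$. Then $\mathbb EB\le\rho n^2$ and $\mathbb EG\le n^2$.

The sets $A(t,s)\setminus A(t',s)$ and $A(t',s)\setminus A(t,s)$ have a common size $u$. Each of the $u^2$ pairs with one index in each set is ordered differently at $t$ and $t'$. Therefore
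$$
|A(t,s)\,\triangle\,A(t',s')|\le|s-s'|+2\sqrt{B+G(t,t')}.\tag{5}
$$

Put $h_j=n2^{-j}$, and let $j^*\ge0$ be the largest index with $h_j\ge\max(1,\sqrt B)$. Fix $j\le j^*$. Group the strengths by $\lfloor G(\min I,t)/h_j^2\rfloor$ and the sizes by $\lfloor s/h_j\rfloor$. Take one representative from each pair of groups. By (5), this gives a net of Hamming radius $(1+2\sqrt2)h_j\le4h_j$, whose size is at most
$$
(1+G/h_j^2)(1+n/h_j)\le2(1+G/n^2)\,8^j .
$$

For $A=A(t,s)$, let $A_j$ be its representative at level $j$. Then
$$
\xi(A)=\xi(A_0)+\sum_{j=1}^{j^*}\big(\xi(A_j)-\xi(A_{j-1})\big)+\big(\xi(A)-\xi(A_{j^*})\big).
$$
The $j$-th increment involves at most $12h_j$ signs. The last term has absolute value at most $4h_{j^*}\le8(1+\sqrt B)$. The expected maximum absolute value of $m$ sums, each of at most $u$ independent signs, is at most $\sqrt{2u\log(2m)}$. Hence
$$
\mathbb E_\xi\max_A|\xi(A)|\le C\sum_{j\ge0}\sqrt{n2^{-j}\big(1+j+\log(1+G/n^2)\big)}+8(1+\sqrt B).
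$$
By Jensen's inequality, the right side has expectation at most $C(\sqrt n+n\sqrt\rho)$. ∎

### A.2 Proof of Theorem 1

We show that, with probability at least $1-\delta$, for all $t\in E$ and $q\in\mathbb R$,
$$
|F_t(q)-\hat F_t(q)|\le\sqrt{\frac{2\hat F_t(q)(1-\hat F_t(q))\Lambda}{n}}+C\left(\sqrt{\frac xn}+\frac\Lambda n\right),\qquad x=\log\frac4\delta.\tag{6}
$$
Since $1\le x\le2\log(2/\delta)$, taking $t=b$ and $q=Q_\alpha(a)$ gives (2).

**Step 1: reductions.** By right-continuity, rational $q$ suffice. Finite $E$ also suffices. Indeed, passing to a subset of $E$ can only decrease $\Lambda$, and the events that (6) fails on a finite subset increase as the subset grows to $E$. Put $m=\lfloor n/2\rfloor\ge n/3$ and $\rho=8x/m$. If $\rho\ge1$, then $x/n\ge1/24$ and (6) is trivial for $C\ge5$. So assume $\rho<1$, which implies $x<n$.

**Step 2: truncation.** Write $N=N(Z,Z')$. Let $\tau$ be the least nonnegative integer with $\mathbb P(N>\tau)\le\rho$, and put $\kappa_0=\mathbb E\min(N,\tau)$. We claim that
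$$
\mathbb P(\hat\kappa<\kappa_0/2)\le\delta/4.\tag{7}
$$
This is clear if $\tau=0$. Otherwise $\min(N,\tau)/\tau$ lies in $[0,1]$ and has mean $\mu\ge\mathbb P(N\ge\tau)>\rho$.

The average of this kernel over all pairs $i<j$ equals an average, over all choices of $m$ disjoint pairs, of means of $m$ i.i.d. variables (Hoeffding, 1963). By Jensen's inequality, its moment generating function is at most that of one such mean. The multiplicative Chernoff bound shows that it is below $\mu/2$ with probability at most $e^{-m\mu/8}\le e^{-x}$. This proves (7).

**Step 3: blocks.** Let $\nu(t)$ be the expectation of $\mathbf 1\{N\le\tau\}$ times the number of swaps of $(Z,Z')$ up to strength $t$. Then $0\le\nu(t)\le\kappa_0$. Grouping strengths by $\lfloor\nu(t)\rfloor$ gives at most $1+\kappa_0$ deterministic blocks. Lemma 1 applies to each block $I$ with $\mathcal B=\{N>\tau\}$, so
$$
\mathbb E\sup_{t\in I,\,q}|\hat F_t(q)-F_t(q)|\le e_0:=C\sqrt{x/n}.
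$$

**Step 4: concentration.** We use the following inequality of Bousquet (2002). Let $U$ be the supremum of the absolute empirical means over a countable class of centered functions, each bounded by 1 and with variance at most $\sigma^2$. Then, with probability at least $1-e^{-y}$,
$$
U\le\mathbb EU+\sqrt{\frac{2(\sigma^2+2\mathbb EU)y}{n}}+\frac y{3n}\le\sigma\sqrt{\frac{2y}n}+2\mathbb EU+\frac{4y}{3n}.
$$

Put $\Lambda_0=\log(1+\kappa_0)$, $H=\lfloor\sqrt{\Lambda_0}\rfloor+1$ and $y=\Lambda_0+\log H+x$. Since $\log H\le\sqrt{\Lambda_0}$, we have $\sqrt y\le\sqrt{\Lambda_0}+\sqrt x$. For each block and each $\sigma_j=j/(2H)$ with $1\le j\le H$, apply the inequality to those $(t,q)$ with $t$ in the block and $F_t(q)(1-F_t(q))\le\sigma_j^2$. Each such class has $\mathbb EU\le e_0$. The total failure probability is at most $(1+\kappa_0)He^{-y}=\delta/4$.

Given $(t,q)$, put $\sigma^2=F_t(q)(1-F_t(q))$, and choose $j$ with $\sigma\le\sigma_j\le\sigma+1/(2H)$. Then $\sigma_j\sqrt y\le\sigma\sqrt{\Lambda_0}+\sqrt x$ and $y\le2\Lambda_0+2x$. Outside the event in (7), we also have $\Lambda_0\le\Lambda+\log2$. Thus, with probability at least $1-\delta$, every deviation $D=|\hat F_t(q)-F_t(q)|$ satisfies
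$$
D\le\sigma s+R,\qquad s=\sqrt{2\Lambda/n},\qquad R=C\big(\sqrt{x/n}+\Lambda/n\big).
$$

**Step 5: empirical variance.** Put $\hat\sigma^2=\hat F_t(q)(1-\hat F_t(q))$, so that $\sigma^2\le\hat\sigma^2+D$. If $D\le R$, we are done. Otherwise $D'=D-R$ satisfies $D'^2\le s^2(\hat\sigma^2+R)+s^2D'$. Hence
$$
D'\le s^2+s\sqrt{\hat\sigma^2+R}\le s\hat\sigma+\tfrac32s^2+\tfrac12R,
$$
which proves (6).

If the paths are continuous, then $F_t$ and $\hat F_t$ are weakly continuous in $t$. In that case (6) passes to limits of strengths in $E$, first at common continuity points $q$ and then at all $q$ by right-continuity. ∎

### A.3 Proof of Proposition 1

As in Step 1 above, assume that $E$ is finite. Fix an ordered pair $i\ne j$ and condition on $Z_i,Z_j$. Let $N_{ij}$ be their number of swaps. Their *anchors* are $\min E$ and the $N_{ij}$ strengths at which their order differs from that at the preceding strength. For an anchor $s$ and $t\ge s$, define
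$$
A^-_{s,t}=\{z:S_u(z)\le S_u(Z_i)\text{ for all }u\in E\cap[s,t]\}.
$$
Define $A^+_{s,t}$ with the inequality reversed. For fixed $s$, each family is nested in $t$.

Let $P$ be the law of $Z$, let $P'$ be the empirical law of the other $n-2$ points, and put $\lambda_{ij}=\log(2n^3(1+N_{ij})/\delta)$. For one nested family, with conditional probability at least $1-ne^{-\lambda_{ij}}$, every member $A$ satisfies
$$
P'(A)>P(A)\quad\Longrightarrow\quad(n-2)\,\mathrm{kl}\big(P'(A)\|P(A)\big)\le\lambda_{ij}.\tag{8}
$$
To see this, fix a count $r$. Among the members for which $P'(A)=r/(n-2)$ would violate (8), take the largest. By the Chernoff bound, it contains at least $r$ of the $n-2$ points with probability at most $e^{-\lambda_{ij}}$. Now sum over $r$.

Each ordered pair has $2(1+N_{ij})$ families, so it contributes failure probability at most $\delta/n^2$. Thus (8) holds for all pairs and families with probability at least $1-\delta$.

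On this event, fix $(t,q)$, and put $r=n\hat F_t(q)$ and $F=F_t(q)$. If $|F-r/n|\le2/n$, take $p=F$.

Suppose that $F<(r-2)/n$, and take $p=(r-2)/n$. Let $i$ have rank $r$ at strength $t$. Let $s\le t$ be the latest anchor of any pair containing $i$, and let $(i,j)$ be such a pair. The $r-1$ predecessors of $i$ do not change between $s$ and $t$, so they all lie in $A^-_{s,t}$. Also $A^-_{s,t}\subset\{S_t\le q\}$. Therefore
$$
P(A^-_{s,t})\le F<p\le P'(A^-_{s,t}).
$$
By (8) and monotonicity of relative entropy, $(n-2)\,\mathrm{kl}(p\|F)\le\lambda_{ij}$.

If $F>(r+2)/n$, take $p=(r+2)/n$ and let $i$ have rank $r+1$. The same argument gives $P(A^+_{s,t})\le1-F<1-p\le P'(A^+_{s,t})$, and the same conclusion follows. Finally, use $N_{ij}\le N^*$ and set $(t,q)=(b,Q_\alpha(a))$. ∎

### A.4 Proof of Corollary 1

Let $\phi$ be continuous with compact support in $(0,1)$, and put $\Phi(s)=\int_s^1\phi$. By Fubini's theorem,
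$$
\int\phi(q)\big(F_b(q)-F_a(q)\big)dq=\mathbb E[\Phi(S_b)-\Phi(S_a)]=-\int_a^b\mathbb E[\phi(S_t)\partial_tS_t]\,dt=-\int\phi(q)\int_a^bJ(t,q)\,dt\,dq .
$$
Both $F_b-F_a$ and $\int_a^bJ(t,\cdot)\,dt$ are continuous. Hence $F_b(q)-F_a(q)=-\int_a^bJ(t,q)\,dt$ for every $q\in(0,1)$, and so
$$
\Gamma_\alpha(a,b)+\int_a^bJ(t,Q_\alpha(a))\,dt=\Gamma_\alpha(a,a).
$$
The right side is the $k$-th order statistic of $n$ independent uniform variables. Its mean is $k/(n+1)$, which gives (3).

Almost surely there are no ties at any $a\in E$. Thus $\hat\Gamma_\alpha(a,a)=k/n\in[1-\alpha,\,1-\alpha+2/n]$. Apply Theorem 1 with $b=a$. Replacing $k/n$ by $1-\alpha$ costs at most $2(1+\sqrt\Lambda)/n$, which the constant absorbs. This gives (4). ∎

### A.5 Proof of Theorem 2

**The model.** Put $a_m=(m-1)/(M-1)$ for $1\le m\le M$. Choose a smooth partition of unity $\chi_1,\dots,\chi_M$ on $\mathbb R$ with $\chi_m=1$ near $a_m$. On $[a_m,a_{m+1}]$, require that only $\chi_m$ and $\chi_{m+1}$ are nonzero and that $\chi_{m+1}$ is nondecreasing. For $(u,v)\in\mathbb R\times\mathbb R^M$, define
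$$
h(u,v)=u+\gamma\sum_mv_m\chi_m(u),\qquad f_1=1/(1+e^h).
$$
Take $\gamma>0$ small enough that $\partial_uh>0$ on $[-1,1]\times[-1,3]^M$. Then $h$ is nondecreasing in every coordinate on this box.

The data have $Y=1$ and $X=(0,V)$ with $V\in[0,2]^M$, so the score is an increasing function of $h$. The worst-case attack attains its maximum at $(t,V+t\mathbf 1)$, and FGSM moves to $(t,V+te_1)$. In both cases the paths are increasing, and the attacked value of $h$ is
$$
c(t)+\gamma\sum_mV_m\chi_m(t)
$$
for a deterministic function $c$. The difference of two such functions is monotone on each $[a_m,a_{m+1}]$. Hence every pair swaps at most $M-1$ times.

**The distributions.** Put
$$
p=1-\alpha,\qquad s=\sqrt{2p(1-p)\log M/n},\qquad r=(1-\eta/2)s .
$$
Let $H_0$ and $H_1$ be distribution functions with smooth densities compactly supported in $(0,1)$ and $(1,2)$, respectively. Put $G_\theta=\theta H_0+(1-\theta)H_1$. The family $\mathcal P_n$ consists of the laws with independent coordinates $V_m\sim G_{\theta_m}$, where $\theta_m\in\{p-r,p+r\}$. Each score is a diffeomorphic image of a convex combination of these coordinates, so it has a smooth density.

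**Reduction to testing.** Let $T_m$ be the $k$-th smallest observed value of coordinate $m$. Then $\Gamma_\alpha(a_m,a_m)=G_{\theta_m}(T_m)=:U_m$, which is a $k$-th uniform order statistic. Directly from the definitions,
$$
G_{p+r}(T_m)-G_{p-r}(T_m)=2r\,(H_0-H_1)(T_m)=2r\min\left\{\frac{U_m}{\theta_m},\frac{1-U_m}{1-\theta_m}\right\}.
$$
Both $k/n$ and $\theta_m$ tend to $p$. By Hoeffding's inequality, for large $n$ the minimum is at least $1-\eta/2$ for all $m$, except with probability $2Me^{-c_0n}=o(1)$. Here $c_0>0$ depends only on $\alpha$ and $\eta$. On this event, the two candidate coverages at each $a_m$ are at least $2(1-\eta)s$ apart.

Given $\tilde\Gamma$, let $\hat\theta_m$ be the parameter whose candidate coverage is nearer to $\tilde\Gamma(a_m)$. On the same event, estimation errors below $(1-\eta)s$ at every $a_m$ imply $\hat\theta=\theta$.

**The testing bound.** Give $\theta$ the uniform prior. The posterior factorizes over coordinates, so $\mathbb P(\hat\theta=\theta)\le(1-e_n)^M$, where
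$$
e_n=\tfrac12\int\min\big(dG_{p-r}^{\otimes n},dG_{p+r}^{\otimes n}\big).
$$
Under $G_p^{\otimes n}$, each log-likelihood ratio $\log(dG_{p\pm r}^{\otimes n}/dG_p^{\otimes n})$ has mean
$$
-n\,\mathrm{kl}(p\|p\pm r)=-(1+o(1))(1-\eta/2)^2\log M
$$
and variance $O(nr^2)=O(\log M)$. By Chebyshev's inequality, both exceed $-(1-\eta/2)\log M$ with probability tending to one. Thus $e_n\ge(\tfrac12-o(1))M^{-1+\eta/2}$, and $(1-e_n)^M\to0$. The probability in the theorem therefore tends to one on average over $\mathcal P_n$, uniformly in the estimator. ∎

For Remark 2, fix $n$, take all $\theta_m=p$, and let $\hat a=a_m$ for the index that minimizes $T_m$. Then $\Gamma_\alpha(\hat a,\hat a)$ is the minimum of $M$ independent $\mathrm{Beta}(k,n+1-k)$ variables. Its mean tends to zero as $M\to\infty$.

### A.6 Proof of Theorem 3

**Upper bounds.** Let $h_1,\dots,h_K$ be the logits. The score equals $O/(1+O)$, where $O=\sum_{l\ne y}e^{h_l-h_y}$. Define a *piece* to be a sum of at most $K$ exponentials of affine functions of $t$, restricted to a closed interval. Suppose that, for every $z$, the attacked value of $O$ is the upper envelope of at most $m$ pieces.

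By Rolle's theorem, the difference of the formulas of two pieces either vanishes identically or has fewer than $2K$ real zeros. For two data points, the isolated zeros and the interval endpoints number at most $4Km^2+4m\le8Km^2$. Between consecutive such points, all comparisons between pieces are constant. Therefore
$$
N(z,z')\le16Km^2.\tag{9}
$$

For FGSM, the input moves along a line. Each layer divides an interval of linearity into at most $W+1$ intervals, so $m\le(W+1)^L$.

For the worst-case attack, recall that $W\ge d$ hyperplanes divide $\mathbb R^d$ into at most $(eW/d)^d$ regions. By induction over the layers, $\mathbb R^d$ is covered by at most $(eW/d)^{dL}$ closed polyhedra on which the logits are affine. Each is defined by at most $LW$ inequalities.

The function $O$ is convex on each polyhedron. Its maximum over the intersection with the attack box is thus attained at a vertex. A vertex is specified by $d$ linearly independent constraints out of at most $LW+2d$. For each such choice, the resulting point is affine in $t$ and is feasible on a closed interval of strengths, so it defines a piece. Hence
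$$
m\le(eW/d)^{dL}\binom{LW+2d}{d},\qquad \log m\le C\,dL\log(W/d).
$$

Insert (9) into Theorem 1 and integrate the tail bound. Since the error is also at most 1, both upper bounds follow.

**Lower bounds: building blocks.** Suppose that $W\ge8d$, and set
$$
w=\lfloor\log_2(W/(2d))\rfloor,\qquad \ell=\lfloor(L-1)/2\rfloor,\qquad D=dw\ell-4 .
$$
Then $w\ge2$ and $\ell\ge3$, so $D\ge2$ and $D\asymp dL\log(W/d)$.

Let $\Delta(s)=\mathrm{dist}(s,2\mathbb Z)$. It satisfies $\Delta(j\Delta(s))=\Delta(js)$ for integers $j$. The function
$$
v\mapsto2^w\Big(v_++2\sum_{i=1}^{2^w-1}(-1)^i(v-i2^{-w})_+\Big)
$$
uses $2^w$ ReLU units, is $2^w$-Lipschitz on $\mathbb R$, and equals $\Delta(2^wv)$ on $[0,1]$. Let $T$ be its $\ell$-fold composition.

Define continuous piecewise affine functions $\phi$ and $\sigma$ on $[6,10D+4]$ by
$$
\phi(10j+s)=\frac{2^j(s+4)+1/2}{2^{D+4}}\in[0,1],\qquad\sigma(10j+s)=s\qquad(1\le j\le D,\ |s|\le4),
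$$
with linear interpolation in the gaps. The $d$-fold composition $T^d$ satisfies
$$
T^d(\phi(10j+s))-\tfrac12=\psi_j(s):=\Delta(2^js+\tfrac12)-\tfrac12 .
$$
When $2^js$ is not an integer, $\psi_j(s)$ is nonzero, and it is negative exactly when the $j$-th binary digit of $s$ after the point is 1. Take midpoints of the dyadic intervals of length $2^{-D}$ in $[2,3]$. For every $A\subset\{1,\dots,D\}$, this gives a rational $b_A\in(2,3)$ with
$$
\psi_j(b_A)<0\ \text{ for }j\in A,\qquad\psi_j(b_A)>0\ \text{ for }j\notin A.\tag{10}
$$

In both constructions, the logits are $(0,h)$, the label is 1, and the data lie on the points $x_j=(10j,0,\dots,0)$. The score is increasing in $h$, so we express scores and thresholds on the scale of $h$. Write $P(A)$ for the mass of $\{x_j:j\in A\}$.

**The network for the worst-case attack.** On input $(u,v_1,\dots,v_{d-1})$, put $v_0=\phi(u)$, $\gamma=2^{-D-1}$ and
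$$
h=\sigma(u)+\gamma\left(T(v_{d-1})-\frac12-2^{dw\ell}\sum_{i=1}^{d-1}|v_i-T(v_{i-1})|\right).\tag{11}
$$
We check that this fits the architecture on the bounded region reached by the attack. There, one unit can carry any quantity through a layer after a constant is added.

1. Both $\phi$ and $\sigma$ are affine combinations of the same set of at most $2D$ units $(u-\text{knot})_+$. Carrying the inputs and two running sums takes $d+2$ units. This leaves at least $W/2\ge2dw$ units per layer, so $\ell$ layers suffice.
2. The next $\ell$ layers compute $T(v_0),\dots,T(v_{d-1})$ in parallel with $d2^w\le W/2$ units. They carry $\sigma(u),v_1,\dots,v_{d-1}$ with $d$ more.
3. One further layer computes the absolute values and carries the remaining terms, using at most $2d$ units.

The depth is $2\ell+1\le L$, and any spare layer carries the output.

Since $T$ is $2^{w\ell}$-Lipschitz, telescoping gives
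$$
|T(v_{d-1})-T^d(v_0)|\le2^{dw\ell}\sum_{i=1}^{d-1}|v_i-T(v_{i-1})|.
$$
At $u=10j+s$, the bracket in (11) is therefore at most $\psi_j(s)$. Equality holds at $v_i=T^i(v_0)\in[0,1]$, which the attack can reach when $t\ge1$. The function $s+\gamma\psi_j(s)$ is increasing. Hence the attacked score of $x_j$ is
$$
t+\gamma\psi_j(t),\qquad1\le t\le4 .
$$

The threshold is thus continuous in $a\in[1,4]$ and lies within $\gamma/2$ of $a$. By the intermediate value theorem, it equals $b_A$ for some real $a$. By (10), any rational $a$ close enough to this value covers exactly the points indexed by $A$ at test strength $b_A$. So there is a strength $a_A\in E$, computable from the data, with
$$
\Gamma_\alpha(a_A,b_A)=P(A).\tag{12}
$$

**The network for FGSM.** Use the building blocks with $d=1$, so that $D\asymp L\log W$, and ignore all other input coordinates. Let $h=T(\phi(u))-\frac12$. Then $h(x_j)=0$ and $\partial_uh(x_j)>0$, so the attacked score of $x_j$ is $\psi_j(t)$. The threshold at $a=0$ is zero. By (10), identity (12) holds with $a_A=0$.

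**Reduction to distribution estimation.** By (12), an estimator with uniform error $\varepsilon$ yields estimates of all the numbers $P(A)$ with error at most $\varepsilon$.

Put $D'=\lfloor D/2\rfloor$ and $\zeta=\frac13\min(1,\sqrt{D'/n})$. For $\theta\in\{\pm1\}^{D'}$, let $P_\theta$ give masses $(1\pm\theta_j\zeta)/(2D')$ to $x_{2j-1}$ and $x_{2j}$. Then $\mathrm{TV}(P_\theta,P_{\theta'})=\zeta\,\mathrm{Ham}(\theta,\theta')/D'$. Choose $\hat\theta$ so that $P_{\hat\theta}$ is closest to the estimates in the supremum norm over $A$. The triangle inequality gives
$$
\zeta\,\mathrm{Ham}(\hat\theta,\theta)/D'\le2\varepsilon.
$$

Neighboring parameters satisfy $n\,\mathrm{KL}(P_\theta\|P_{\theta'})\le4n\zeta^2/D'\le\frac12$. By Pinsker's inequality, their sample laws are within total variation distance $\frac12$. Under this condition, Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives $\max_\theta\mathbb E\,\mathrm{Ham}(\hat\theta,\theta)\ge D'/4$. Hence $\max_\theta\mathbb E\,\varepsilon\ge\zeta/8$. Substituting the two values of $D$ proves both lower bounds. ∎
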